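# How Many Historical Prices Does a Seller Need? Graph Rigidity and the Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Simchi-Levi and Xu showed that a seller of one product with linear demand can cut her regret from $\sqrt T$ to polylogarithmic by using a long sales record at a single historical price. We ask how many historical price vectors are needed when there are $N$ products.

Suppose that cross-price effects are symmetric and supported on a known network $G$. For generic prices, the answer is one plus the least dimension in which a generic bar-and-joint framework of $G$ has no self-stress. It is two for trees, three for grids and at most four for planar networks. Below this number, the optimal regret stays of order $\sqrt T$ however long the record is. At this number, the inverse-square law holds, with distance replaced by a measure of stiffness.

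Non-generic historical prices create new phases: the possible exponents of the minimax regret are exactly the rationals in $[0,1/2]$. These results rest on matching instance-dependent bounds that hold for every offline design and every compact convex parameter set.

**Key words:** dynamic pricing, offline data, phase transition, inverse-square law, combinatorial rigidity

## 1. Introduction

Sales records tend to be long but repetitive. A retailer may have years of transactions on thousands of products, all collected under a few price lists. Such a record pins down demand at those lists, but it may leave the best prices undetermined.

Bu, Simchi-Levi and Xu (2019), henceforth BSX, found the value of such a record for one product. Suppose the $n$ historical prices have standard deviation $\sigma$, and their mean is at distance $\delta$ from the optimal price. Outside a corner case, the optimal regret over $T$ periods is

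$$\widetilde\Theta\Big(\sqrt T\wedge \frac{T}{n\sigma^2+(n\wedge T)\delta^2}\Big).\tag{1}$$

In particular, one suboptimal historical price can remove the $\sqrt T$ cost of learning, although two are needed to identify demand. This paper determines what replaces the number one, and the distance $\delta$, when products interact.

### 1.1. The Model: Many Products and Few Historical Prices

In period $t\le T$, the seller posts $p_t\in\mathcal P=[l,u]^N$, where $0<l<u$, and observes the demand vector

$$D_t=a+Bp_t+\varepsilon_t .$$

The noise vectors are i.i.d. and satisfy $\mathbb E e^{v^\top\varepsilon_t}\le e^{R^2|v|^2/2}$ for all $v$. All lower bounds use $\mathcal N(0,R^2\mathrm{Id})$ noise.

The unknown $\theta=(a,B)$ lies in a known compact convex set $\Theta$. On this set $B+B^\top$ is negative definite, and the maximizer $\psi(\theta)=-(B+B^\top)^{-1}a$ of the revenue $r(p;\theta)=p^\top(a+Bp)$ lies in $\mathcal P$. We write $p^*=\psi(\theta)$. The regret of a policy $\pi$ is

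$$R^\pi_\theta=\mathbb E^\pi_\theta\sum_{t=1}^T\big(r(p^*;\theta)-r(p_t;\theta)\big).$$

**Offline data.** The seller starts with $m$ independent demand observations at each of $k$ fixed vectors $\hat p_1,\dots,\hat p_k\in\mathcal P$, which we call the *historical prices*. Their mean is $\bar p$, and $n=km$. Repetitions are allowed, so every fixed design has this form.

**Network structure.** For a graph $G$ on the products, let $\mathcal S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. In the *network model*, $\Theta\subset\mathbb R^N\times\mathcal S(G)$. Symmetry of $B$ is the Slutsky condition. It holds when demand comes from maximizing a quasi-linear utility.

### 1.2. Research Question, Observations and Challenges

How large must $k$ be for a long record to make regret polylogarithmic, and what is the regret at that value of $k$?

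With no structure on $B$, a dimension count suggests $N$. With sparsity alone it suggests one plus the maximum degree, which is still $N$ if one product competes with all the others. Symmetry couples the demand equations of different products, so neither count applies.

Symmetry also makes some errors in $B$ harmless, because they barely move $p^*$. A bound based on the smallest eigenvalue of a design matrix charges for these errors and can be loose by a power of $T$. Which errors are harmless depends on the unknown $p^*$, so a policy must discover how much to experiment.

### 1.3. Main Results and Technical Highlights

**Arbitrary historical prices.** One policy attains, at every $\theta$, an explicit two-point lower bound, up to a factor $\log^2T$ and an additive constant (Theorems 1 and 2). For $N=1$ the rate is (1).

**Generic historical prices.** In the network model, the critical value of $k$ is the generic completion rank $\operatorname{gcr}(G)$, an invariant from rigidity theory. Theorem 3 gives the rates in Table 1, where $\delta_G$ is the stiffness defined in §4.1.

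*Table 1. Optimal regret for generic historical prices.*

| Number of historical prices | Optimal regret | Valid for |
|---|---|---|
| $k<\operatorname{gcr}(G)$ | $\widetilde\Theta(\sqrt T)$ for all $m$ | almost every $p^*$ |
| $k=\operatorname{gcr}(G)$ | $\widetilde\Theta\big(\sqrt T\wedge\frac{T}{(m\wedge T)\delta_G^2}\big)$ | every $p^*$ |
| $k>\operatorname{gcr}(G)$ | $\widetilde\Theta\big(\sqrt T\wedge\frac Tm\big)$ | every $p^*$ |

**Non-generic historical prices.** When $m=T$ and $\Theta$ is semialgebraic, the minimax regret is $\widetilde\Theta(T^\alpha)$ for a rational $\alpha\in[0,1/2]$. Every such rational occurs (Theorem 4).

### 1.4. Key Insights: Rigidity Threshold and Intermediate Phases

First, online selling is generically worth one extra historical price, located at $p^*$. Regret is small when the historical prices and $p^*$ together leave no undetectable change in demand that moves the optimum. In the network model, undetectable changes are the self-stresses of a framework. Two historical prices therefore suffice for a star of any size, whereas $N$ are needed without symmetry.

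Second, price lists in special position can be worth far more than generic ones. Under symmetry, a list and a uniform percentage discount of it suffice for every network. Other special positions give rates such as $T^{1/3}$, which lie strictly between the two classical rates.

### 1.5. Structure and Notations

Section 2 discusses earlier work. Section 3 treats arbitrary historical prices, §4 the network model, and §5 an unknown network. Section 6 concludes, and the appendices contain the proofs.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm, and assume $T\ge2$. The symbols $\lesssim$ and $\asymp$ hide constants that never depend on $T$ or $m$. In §3 they depend on $N,R,\mathcal P,\Theta$ but not on the offline design. In §4 they may also depend on the historical prices. A regret $x$ is $\widetilde\Theta(f)$ if $f\lesssim 1+x\lesssim(1+f)\log^2T$.

## 2. Related Literature

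### 2.1. Pricing and Bandits with Offline Data

Keskin and Zeevi (2014) established the $\sqrt T$ rate for linear demand and the $\log T$ rate with an incumbent price. BSX connected these rates through (1). Ao, Jiang and Simchi-Levi (2026, Appendix F) show that with two products, one exactly known demand point leaves the minimax regret at order $\sqrt T$. Our results determine how many points are needed for each network, and the rate for each placement of them.

Zhang, Zhu and Xie (2025) extend (1) to contextual pricing with scalar elasticity and biased data. For multidimensional elasticity they obtain a worst-case rate in terms of a smallest eigenvalue, and leave open an analogue of $\delta$ in their model. Keskin, Simchi-Levi and Talwai (2021) study online pricing on sparse product networks. Vijayan et al. (2025) and Chandak et al. (2026) bound the regret of linear bandits in terms of offline coverage.

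Perturbing a greedy price is a standard device (den Boer and Zwart 2014, Keskin and Zeevi 2014). We set the size of the perturbation from the confidence set. Our benchmark follows the two-point approach of Donoho and Liu (1991) and Cai and Low (2015), and our lower bound uses the same testing argument as BSX.

### 2.2. Rigidity Theory

Powell and Toint (1979) used symmetry to reduce the number of measurements needed to recover a sparse Hessian. The invariant $\operatorname{gcr}(G)$ arose in Gaussian graphical models (Uhler 2012), and its identification with a rigidity parameter is due to Gross and Sullivant (2018). The geometry in §5 comes from work on the carpenter's rule problem (Connelly, Demaine and Rote 2003, Rote, Santos and Streinu 2003). To our knowledge, the connection of these notions to regret is new.

## 3. Arbitrary Historical Prices

Write a perturbation of $\theta$ as $h=(h_0,\Delta)$, and let $h(p)=h_0+\Delta p$. Define

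$$g(h)=h(p^*)+\Delta^\top p^*,\qquad Q(h)=m\sum_{j=1}^k|h(\hat p_j)|^2+T|h(p^*)|^2 .$$

Here $g(h)$ is the change in the revenue gradient at $p^*$. The quantity $Q(h)$ measures the evidence about $h$ that is available without experimenting.

If $\theta+h=(a',B')\in\Theta$, then $(B'+B'^\top)(\psi(\theta+h)-p^*)=-g(h)$. Since revenue is quadratic and $\Theta$ is compact,

$$r(p^*;\theta)-r(p;\theta)\asymp|p-p^*|^2,\qquad|\psi(\theta+h)-p^*|\asymp|g(h)|.\tag{2}$$

We measure the difficulty of $\theta$ by

$$\rho(\theta)=\sup_{h\ne0,\ \theta+h\in\Theta}\ \min\Big\{\frac{T|g(h)|^2}{1+Q(h)},\ \frac{\sqrt T\,|g(h)|}{\|h\|}\Big\}.\tag{3}$$

The first term is the cost of relying on free evidence about $h$, and the second is the cost of experimenting. Always $\rho(\theta)\lesssim\sqrt T$.

### 3.1. Width-Matched Dithering and Regret Upper Bound

Let $d=N(N+1)$ and $\beta=1+2dR^2\log(2dT^2)$. Given a batch of observations at prices $(p_s)$, let $(\hat a,\hat B)$ be any unconstrained least-squares fit. The *confidence set* of the batch is

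$$\Big\{(a,B):\sum_s|(a-\hat a)+(B-\hat B)p_s|^2\le\beta\Big\}.$$

> **Algorithm 1: Width-Matched Dithering (WMD).**
> Let $\mathcal C_0$ be the intersection of $\Theta$ with the confidence set of the offline data. For $i=0,1,\dots$, until period $T$:
>
> 1. If $\mathcal C_i$ is empty, post any feasible price from now on. Otherwise choose $\tilde p_i\in\psi(\mathcal C_i)$ and set $w_i=\operatorname{diam}\psi(\mathcal C_i)$.
> 2. Post each of the $N+1$ prices $\tilde p_i$ and $\tilde p_i\pm\frac{w_i}{2\sqrt N}e_\ell$, $\ell=1,\dots,N$, for $2^i$ periods. For each $\ell$, use one sign that keeps the price in $\mathcal P$.
> 3. Intersect $\mathcal C_i$ with the confidence set of this batch to obtain $\mathcal C_{i+1}$.

A feasible sign exists because $w_i\le\sqrt N(u-l)$.

**Theorem 1.** *For every offline design and every $\theta\in\Theta$,*

$$R^{\mathrm{WMD}}_\theta\lesssim1+\rho(\theta)\log^2T.$$

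Dithering at width $w_i$ costs no more than the seller might already be losing. It also measures $B$ just well enough to convert observations near $\tilde p_i$ into an equally precise observation at $p^*$. Appendix A.1 gives the proof.

### 3.2. Lower Bound on Regret

Define the window

$$W(\theta)=\{\theta'\in\Theta:\ T|\psi(\theta')-p^*|^2\le\rho(\theta)\}.$$

The *optimal regret* at $\theta$ is $R^*(\theta)=\inf_\pi\sup R^\pi_{\theta'}$, where the supremum is over $\theta'\in W(\theta)$ and over noise laws.

Following BSX, call a policy *admissible* if its regret is at most $C_0\sqrt T(\log T)^{\lambda_0}$ throughout $\Theta$, for fixed $C_0,\lambda_0$. WMD is admissible with $\lambda_0=2$ and $C_0$ large enough.

**Theorem 2.** *Fix $\theta\in\Theta$.*

*(a) There is $\theta'\in W(\theta)$ such that every policy satisfies $R^\pi_\theta+R^\pi_{\theta'}\gtrsim\rho(\theta)$.*

*(b) Suppose $\theta+h\in\Theta$, where $h$ vanishes at $\hat p_1,\dots,\hat p_k,p^*$ and $g(h)\neq0$. Then for large $T$ and all $m$, every admissible policy satisfies $R^\pi_\theta\gtrsim\sqrt T/(\log T)^{\lambda_0}$. Here the constant depends also on $\theta$, $h$ and $C_0$.*

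By Theorems 1 and 2(a), the minimax regret over $\Theta$ is $\widetilde\Theta(\sup_\theta\rho(\theta))$.

### 3.3. Optimal Regret under Linear Restrictions

Suppose $\Theta\subset\mathbb R^N\times\mathcal L$ for a linear space $\mathcal L$ of matrices. Call $\theta$ *interior* if $\Theta$ contains a ball of $\mathbb R^N\times\mathcal L$ of a fixed radius around it. Constants may depend on that radius. Define

$$M(p)=m\sum_j(\hat p_j-\bar p)(\hat p_j-\bar p)^\top+(n\wedge T)(\bar p-p)(\bar p-p)^\top,\qquad I_p(\Delta)=\operatorname{tr}\big(\Delta M(p)\Delta^\top\big),$$

$$\Lambda(p)=\sup_{\Delta\in\mathcal L,\ \|\Delta\|=1}\min\Big\{\sqrt T\,|\Delta^\top p|,\ \frac{T|\Delta^\top p|^2}{I_p(\Delta)}\Big\}.\tag{4}$$

The second term is read as $+\infty$ when $I_p(\Delta)=0$.

**Corollary 1.** *For every $\theta$, $\rho(\theta)\lesssim1+\Lambda(p^*)$. If $\theta$ is interior, then also $\Lambda(p^*)\lesssim1+\rho(\theta)$, and*

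$$R^*(\theta)=\widetilde\Theta(\Lambda(p^*)).$$

For $N=1$ we have $M(p^*)=n\sigma^2+(n\wedge T)\delta^2$, which gives (1). The corner case of BSX concerns windows narrower than $W(\theta)$, and we do not treat it.

**Proposition 1.**

*(a) If $\mathcal L$ contains all matrices, then $\Lambda(p^*)\asymp\sqrt T\wedge T/\lambda_{\min}(M(p^*))$.*

*(b) Let $\mathcal L$ be the symmetric matrices, $k=1$ and $\delta=|\hat p_1-p^*|>0$. Let $\eta$ be the distance from the origin to the line through $\hat p_1$ and $p^*$. Then*

$$\Lambda(p^*)\asymp\eta\sqrt T+\Big(\sqrt T\wedge\frac{T}{(n\wedge T)\delta^2}\Big).$$

*(c) Let $\mathcal L$ be any space of symmetric matrices, $k=2$, and $\hat p_2=c\,\hat p_1$ for a fixed $c\neq1$. Then $\Lambda(p)\lesssim T/(m\wedge T)$ for all $p\in\mathcal P$, with a constant depending on $c$.*

Part (b) explains the single-price result of BSX. In one dimension every line passes through the origin, so $\eta=0$.

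## 4. Historical Prices on a Product Network

In this section $\mathcal L=\mathcal S(G)$.

### 4.1. Rigidity Threshold and Generalized Inverse-Square Law

A *stress* of $X\in\mathbb R^{N\times k}$ is a matrix $\Delta\in\mathcal S(G)$ with $\Delta X=0$. Let $\operatorname{gcr}(G)$ be the least $k$ for which some $X\in\mathbb R^{N\times k}$ has no nonzero stress. Having a nonzero stress is an algebraic condition on $X$. So for $k\ge\operatorname{gcr}(G)$ almost every $X$ has none, while for smaller $k$ every $X$ has one.

The following dictionary is essentially Theorem 2.4 of Gross and Sullivant (2018). Suppose row $i$ of $X$ is $\lambda_i(1,q_i^\top)$, with $\lambda_i\ne0$ and $q_i\in\mathbb R^{k-1}$. Put $\omega_{ij}=\lambda_i\lambda_j\Delta_{ij}$ for $i\neq j$. In row $i$ of $\Delta X=0$, the first coordinate determines $\Delta_{ii}$. The remaining coordinates then say

$$\sum_{j\ne i}\omega_{ij}(q_j-q_i)=0.\tag{5}$$

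This is the force balance at joint $i$ of a framework with joints $q_i$ and bars along the edges of $G$. Hence $\operatorname{gcr}(G)-1$ is the least dimension in which a generic framework of $G$ has no self-stress. Known results, collected by Gross and Sullivant, give these values:

- $\operatorname{gcr}(G)=1$ exactly when $G$ has no edges.
- $\operatorname{gcr}(G)\le2$ exactly when $G$ is a forest.
- $\operatorname{gcr}(G)\le3$ exactly when every set of $v\ge2$ vertices spans at most $2v-3$ edges (Laman 1970).
- $\operatorname{gcr}(G)\le4$ for planar $G$ (Gluck 1975).
- $\operatorname{gcr}(G)=N$ for the complete graph.

Let

$$\mathcal K=\{\Delta\in\mathcal S(G):\Delta(\hat p_j-\hat p_1)=0\text{ for all }j\}$$

be the changes in $B$ that the offline data cannot detect. When $\mathcal K\neq\{0\}$, define the *stiffness*

$$\delta_G(p)=\min\{|\Delta(\bar p-p)|:\ \Delta\in\mathcal K,\ \|\Delta\|=1\}.$$

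It vanishes exactly when $X(p)=[\hat p_1-p,\dots,\hat p_k-p]$ has a nonzero stress.

**Theorem 3.** *Fix $G$ and $k\ge1$. For almost every $(\hat p_1,\dots,\hat p_k)$, the following hold at interior $\theta$.*

*(a) If $k<\operatorname{gcr}(G)$, then for almost every $p^*$ and all $m$, $R^*(\theta)=\widetilde\Theta(\sqrt T)$, with constants depending on $p^*$. The lower bound of Theorem 2(b) holds at $\theta$ itself.*

*(b) If $k=\operatorname{gcr}(G)$, then $\delta_G>0$ almost everywhere. Uniformly over all $p^*$,*

$$R^*(\theta)=\widetilde\Theta\Big(\sqrt T\wedge\frac{T}{(m\wedge T)\,\delta_G(p^*)^2}\Big).$$

*(c) If $k>\operatorname{gcr}(G)$, then $R^*(\theta)=\widetilde\Theta(\sqrt T\wedge T/m)$, uniformly over all $p^*$.*

In case (b), even infinite offline data leave $p^*$ undetermined. For nonzero $\Delta\in\mathcal K$, the perturbation $h(p)=\Delta(p-\bar p)$ is invisible offline. Yet $g(h)=\Delta(2p^*-\bar p)$ is nonzero for almost every $p^*$. The missing information comes from selling near the optimum.

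### 4.2. Examples of Stiffness

**Complete network.** For $k=N$, the space $\mathcal K$ is spanned by $vv^\top$, where $v$ is the unit normal to the hyperplane through the historical prices. So $\delta_G(p^*)$ is the distance from $p^*$ to that hyperplane.

**Forest.** Let $k=2$, $V=\operatorname{diag}(\hat p_2-\hat p_1)$ and $z=V^{-1}(p^*-\hat p_1)$. Thus $z_i$ is the optimal price of product $i$ on a scale where its historical prices are $0$ and $1$.

The elements of $\mathcal K$ are $V^{-1}L_\omega V^{-1}$, where $L_\omega$ is a Laplacian of $G$ with real edge weights $\omega$. The vector $L_\omega z$ is the divergence of the flow $\omega_{ij}(z_i-z_j)$, and divergence is injective on a forest. Therefore

$$\delta_G(p^*)\asymp\min_{ij\in E(G)}|z_i-z_j|.$$

Learning is hard when two adjacent products have nearly the same relative position.

**No symmetry.** Suppose $B$ is only known to be supported on $G$ and the diagonal. If $k\le\deg(i)$, some $v\neq0$ supported on $i$ and its neighbors satisfies $v^\top X(p^*)=0$. Taking $\Delta\propto e_iv^\top$ in (4) gives $\Lambda(p^*)\asymp\sqrt T$. A star then needs $N$ historical prices instead of two.

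### 4.3. Intermediate Phases

**Theorem 4.**

*(a) Fix any historical prices and any semialgebraic $\Theta$, and let $m=T$. The minimax regret is $\widetilde\Theta(T^\alpha)$ for some rational $\alpha\in[0,1/2]$.*

*(b) For every rational $\alpha\in[0,1/2]$, there are a graph $G$, historical prices, and a ball $\Theta\subset\mathbb R^N\times\mathcal S(G)$, none depending on $T$, such that the minimax regret is $\widetilde\Theta(T^\alpha)$ for all $m\ge T$.*

The construction arranges that a perturbation with visibility $\zeta$ moves the optimal price by at most order $\zeta^s$, and sometimes by that much. Here $s\in[0,1)$ is any prescribed rational. Balancing the two terms of (4) gives $\alpha=(1-s)/(2-s)$.

## 5. Further Discussion: An Unknown Network

Theorems 1 and 2 also apply at boundary points of $\Theta$. Suppose the seller knows only that the products are substitutes with symmetric effects. Formally, $\Theta$ is contained in

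$$\{(a,B):B=B^\top,\ B_{ij}\ge0\text{ for }i\ne j\}$$

and coincides with this set near the true $\theta$. The network $G$, now the off-diagonal support of $B$, is unknown to her.

Let $k=3$ and $m\ge T$, and suppose $\hat p_1$ exceeds $p^*$ in every coordinate. Draw $G$ with straight edges, placing product $i$ at

$$q_i=\Big(\frac{\hat p_{2,i}-p^*_i}{\hat p_{1,i}-p^*_i},\ \frac{\hat p_{3,i}-p^*_i}{\hat p_{1,i}-p^*_i}\Big).$$

The drawing is *pointed* if, at each vertex, the incident edges point into one open half-plane.

**Proposition 2.** *Let $G$ be a forest. For almost every such $(\hat p_1,\hat p_2,\hat p_3,p^*)$, the following hold, with constants depending on the instance.*

*(a) If the drawing is pointed and has no crossing, then $R^{\mathrm{WMD}}_\theta\lesssim\log^2T$.*

*(b) Otherwise, every admissible policy has $R^\pi_\theta\gtrsim\sqrt T/(\log T)^{\lambda_0}$ for large $T$.*

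## 6. Conclusion

The single historical price of BSX is the one-vertex case of a rigidity threshold. For generic historical prices, their inverse-square law holds at this threshold on every network. For special historical prices, the minimax exponent can be any rational between the two classical values.

Our bounds leave a $\log^2T$ gap, and we have not tracked how the constants grow with $N$. The networks in Theorem 4 are dense. Which exponents occur on planar networks remains open.

## Appendix A. Proofs of Statements in Section 3

### A.1. Proof of Theorem 1

**Step 1: Confidence sets.** The prices in a batch are fixed before its noise is drawn. At the true $\theta$, the sum defining the confidence set is the squared norm of a projection of the stacked noise onto a subspace of dimension at most $d$. By a union bound over an orthonormal basis, it exceeds $\beta$ with probability at most $2d\,e^{-\beta/(2dR^2)}\le T^{-2}$.

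There are at most $2+\log_2T$ batches, so failures contribute $O(1)$ regret. Assume from now on that $\theta\in\mathcal C_i$ for all $i$. Then $|\tilde p_i-p^*|\le w_i$, and by (2) epoch $i$ costs $O(2^iw_i^2)$. Epoch $0$ costs $O(1)$.

**Step 2: What an epoch reveals.** Suppose epoch $i$ is completed, so that $2^i\le T$. Take any $\theta+h\in\mathcal C_{i+1}$. Both $\theta$ and $\theta+h$ lie in the confidence set of that batch, so

$$|h(\tilde p_i)|^2+\sum_\ell\Big|h(\tilde p_i)\pm\frac{w_i}{2\sqrt N}\Delta e_\ell\Big|^2\le4\beta2^{-i}.$$

Hence $|h(\tilde p_i)|^2+w_i^2\|\Delta\|^2\lesssim\beta2^{-i}$. Now $h_0=h(\tilde p_i)-\Delta\tilde p_i$, $w_i\lesssim1$, and $|h(p^*)|\le|h(\tilde p_i)|+w_i\|\Delta\|$. Therefore

$$w_i^2\|h\|^2+|h(p^*)|^2\lesssim\beta2^{-i}.$$

The offline part of $Q(h)$ is at most $4\beta$, so $1+Q(h)\lesssim\beta T2^{-i}$.

**Step 3: Recursion.** With $\rho=\rho(\theta)$, definition (3) gives

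$$T|g(h)|^2\le\rho(1+Q(h))+\rho^2\|h\|^2 .$$

Apply (2) and Step 2, and use $w_{i+1}\le w_i$. If $w_{i+1}>0$, we obtain

$$w_{i+1}^2\lesssim\rho\beta2^{-i}+\frac{\rho^2\beta2^{-i}}{Tw_{i+1}^2}.$$

It follows that $2^iw_{i+1}^2\lesssim\rho\beta+\rho\sqrt{\beta2^i/T}\lesssim\rho\beta$. Summing over the $O(\log T)$ epochs proves the theorem. ∎

### A.2. Proof of Theorem 2

**Step 1: A two-point inequality.** Let $\theta+h\in\Theta$ and $0<s\le1$. Then $\theta'=\theta+sh\in\Theta$ by convexity. Write $g=g(h)$ and $Q=Q(h)$. By the chain rule, the divergence between the laws of all the data under $\theta$ and $\theta'$ is

$$\mathrm{KL}=\frac{s^2}{2R^2}\Big(m\sum_j|h(\hat p_j)|^2+\mathbb E_\theta\sum_t|h(p_t)|^2\Big)\le Cs^2\big(Q+\|h\|^2R^\pi_\theta\big).$$

The inequality uses $|h(p_t)|\le|h(p^*)|+\|h\||p_t-p^*|$ and (2).

Let $A_t$ be the event that $p_t$ is closer to $\psi(\theta')$ than to $p^*$. By (2), period $t$ costs at least a constant times $s^2|g|^2$ under $\theta$ on $A_t$, and likewise under $\theta'$ on $A_t^c$. The Bretagnolle–Huber inequality states that $\mathbb P_\theta(A_t)+\mathbb P_{\theta'}(A_t^c)\ge\frac12e^{-\mathrm{KL}}$. Summing over $t$,

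$$R^\pi_\theta+R^\pi_{\theta'}\ge cTs^2|g|^2\exp\big(-Cs^2(Q+\|h\|^2R^\pi_\theta)\big).\tag{6}$$

**Step 2: Part (a).** Assume $\rho(\theta)>0$. Choose $h$ whose value $\rho_h$ in (3) is at least $\rho(\theta)/2$. Put $s^2=c_0\rho_h/(T|g|^2)$ for a small constant $c_0\le1$.

Then $s^2(1+Q)\le1$ and $s^2\|h\|^2\le1/\rho_h$. By (2), $\theta'\in W(\theta)$. If $R^\pi_\theta\geq\rho_h$, we are done. Otherwise the right side of (6) is at least $cc_0e^{-2C}\rho_h$.

**Step 3: Part (b).** Here $Q=0$. Let $U=C_0\sqrt T(\log T)^{\lambda_0}$ and $s^2=2eU/(cT|g|^2)$, which is at most $1$ for large $T$. The left side of (6) is at most $2U$. This forces $Cs^2\|h\|^2R^\pi_\theta\ge1$, so $R^\pi_\theta\gtrsim T/U$. ∎

### A.3. Proof of Corollary 1

Expanding around $\bar p$ gives

$$Q(h)=m\sum_j|\Delta(\hat p_j-\bar p)|^2+n|h(\bar p)|^2+T|h(p^*)|^2 .$$

The minimum of the last two terms over $h_0$ is $\frac{nT}{n+T}|\Delta(\bar p-p^*)|^2$. Hence

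$$\tfrac12I_{p^*}(\Delta)\le\min_{h_0}Q(h)\le I_{p^*}(\Delta).\tag{7}$$

**Step 1: Upper bound on $\rho$.** If $|\Delta^\top p^*|\le|h(p^*)|$, the first term in (3) is at most $4$. Otherwise $|g(h)|\le2|\Delta^\top p^*|$, and by (7) the minimum in (3) is at most $8\Lambda(p^*)$.

**Step 2: Lower bound on $\rho$.** Let a unit $\Delta$ have value $A\ge4$ in (4) at $p^*$, and put $\gamma=|\Delta^\top p^*|$. Choose $h_0$ attaining the minimum in (7). Then

$$T|h(p^*)|^2\le Q(h)\le T\gamma^2/A.$$

So $|h(p^*)|\le\gamma/2$, which gives $|g(h)|\ge\gamma/2$ and $\|h\|\lesssim1$. Also $T\gamma^2\ge A^2\ge A$, so $1+Q(h)\le2T\gamma^2/A$.

If $\theta$ is interior, then $\theta+sh\in\Theta$ for a constant $s\in(0,1]$. Both terms of (3) at $sh$ are at least a constant times $A$. Thus $\Lambda(p^*)\lesssim1+\rho(\theta)$.

**Step 3: Stability on the window.** Suppose $b\ge1+\Lambda(p)$ and $T|p-p'|^2\le b$. Every unit $\Delta\in\mathcal L$ satisfies

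$$T|\Delta^\top p|^2\le bI_p(\Delta)+b^2,\qquad I_p(\Delta)\le2I_{p'}(\Delta)+2b.$$

Therefore

$$T|\Delta^\top p'|^2\le2T|\Delta^\top p|^2+2b\le4bI_{p'}(\Delta)+8b^2,$$

which implies $\Lambda(p')\le8b$.

Take $p=p^*$ and $b=1+\Lambda(p^*)+\rho(\theta)$. By Step 1, $\rho(\theta')\lesssim1+\Lambda(p^*)$ throughout $W(\theta)$. Theorem 1 now bounds $R^*(\theta)$ from above. Theorem 2(a) and Step 2 bound it from below. ∎

### A.4. Proof of Proposition 1

(a) For unit $\Delta$ we have $I_{p^*}(\Delta)\ge\lambda_{\min}(M(p^*))$ and $|\Delta^\top p^*|\le|p^*|$. Both are equalities for $\Delta=p^*v^\top/|p^*|$, where $v$ is a unit eigenvector for the smallest eigenvalue.

(b) Put $x=\hat p_1-p^*$, so that $I_{p^*}(\Delta)=(n\wedge T)|\Delta x|^2$. Let $y$ be the component of $p^*$ orthogonal to $x$, so that $|y|=\eta$. For unit symmetric $\Delta$,

$$|\Delta p^*|\le\eta+|p^*||\Delta x|/\delta.$$

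The upper bound follows by considering which summand is larger. For the lower bound, take $\Delta=\mathrm{Id}/\sqrt N$, and also $\Delta=yy^\top/\eta^2$ if $\eta>0$.

(c) The vectors $\hat p_j-\bar p$ are fixed nonzero multiples of $\bar p$. Hence

$$I_p(\Delta)\gtrsim(m\wedge T)\big(|\Delta\bar p|^2+|\Delta(\bar p-p)|^2\big)\gtrsim(m\wedge T)|\Delta p|^2.\qquad∎$$

## Appendix B. Proofs of Statements in Section 4

Let $J(\Delta)^2=\sum_j|\Delta(\hat p_j-\bar p)|^2$, and let $\Delta_{\mathcal K}$ be the orthogonal projection of $\Delta\in\mathcal S(G)$ onto $\mathcal K$. The seminorm $J$ has kernel $\mathcal K$, so

$$\|\Delta-\Delta_{\mathcal K}\|\lesssim J(\Delta),\qquad I_p(\Delta)\asymp mJ(\Delta)^2+(m\wedge T)|\Delta(\bar p-p)|^2.\tag{8}$$

### B.1. Proof of Theorem 3

By Corollary 1, it suffices to evaluate $1+\Lambda(p)$. Taking $\Delta=\mathrm{Id}/\sqrt N$ shows that, in all cases,

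$$\sqrt T\wedge T/m\lesssim\Lambda(p)\lesssim\sqrt T.\tag{9}$$

The map $(\hat p_1,\dots,\hat p_k,p)\mapsto(X(p),p)$ is a linear bijection, so it preserves null sets. The exceptional sets below are semialgebraic, hence measurable.

**Case (a).** Every $X\in\mathbb R^{N\times k}$ has a nonzero stress. For fixed $X$, the vectors $p$ annihilated by all its stresses therefore form a proper subspace.

By Fubini's theorem, for almost all historical prices and almost every $p$, some unit stress $\Delta$ of $X(p)$ has $\Delta p\ne0$. For this stress $I_p(\Delta)=0$, so $\Lambda(p)\ge\sqrt T|\Delta p|$. Theorem 2(b) applies to a small multiple of $h=(-\Delta p^*,\Delta)$.

**Case (b).** Since $k-1<\operatorname{gcr}(G)$, we have $\mathcal K\ne\{0\}$. Almost every $X$ has no nonzero stress. By Fubini's theorem, $\delta_G>0$ almost everywhere, for almost all historical prices.

Now fix any $p\in\mathcal P$ and put $\delta=\delta_G(p)\lesssim1$. For unit $\Delta$, (8) gives

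$$\delta\le\delta\|\Delta_{\mathcal K}\|+\delta\|\Delta-\Delta_{\mathcal K}\|\lesssim|\Delta_{\mathcal K}(\bar p-p)|+J(\Delta)\lesssim|\Delta(\bar p-p)|+J(\Delta).$$

Thus $I_p(\Delta)\gtrsim(m\wedge T)\delta^2$, which proves the upper bound.

For the lower bound, we must exclude harmless perturbations at every $p$. Apply the definition of $\operatorname{gcr}(G)$ a second time, to the uncentered matrix $[\hat p_1,\dots,\hat p_k]$. For almost all historical prices it has no nonzero stress. Any $\Delta\in\mathcal K$ with $\Delta\bar p=0$ is a stress of this matrix. So there is $c_0>0$, independent of $p$, such that $|\Delta\bar p|\ge c_0$ for all unit $\Delta\in\mathcal K$.

If $\delta\le c_0/2$, take the $\Delta$ attaining $\delta$. It satisfies $|\Delta p|\ge c_0/2$ and $I_p(\Delta)\asymp(m\wedge T)\delta^2$, which gives the lower bound. If $\delta>c_0/2$, the claimed rate is $O(1+(\sqrt T\wedge T/m))$, and (9) suffices.

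**Case (c).** There are $k-1\ge\operatorname{gcr}(G)$ differences $\hat p_j-\hat p_1$. So $\mathcal K=\{0\}$ for almost all historical prices. Then $I_p(\Delta)\gtrsim m$ for unit $\Delta$ by (8), and the lower bound in (9) is tight. ∎

### B.2. Proof of Theorem 4

**Part (a).** Put $m=T$ and regard $T\ge1$ as a real variable. By the Tarski–Seidenberg theorem, $T\mapsto1+\sup_\theta\rho(\theta)$ is semialgebraic. A positive semialgebraic function is asymptotic to $cT^\alpha$ with $c>0$ and $\alpha$ rational (Bochnak, Coste and Roy 1998). This function lies between $1$ and $O(\sqrt T)$, so $\alpha\in[0,1/2]$. Now apply Theorems 1 and 2(a).

**Part (b).** Proposition 1(c) covers $\alpha=0$. Otherwise write $\alpha=(1-s)/(2-s)$, where $s=\mu/\nu$ for integers $0\le\mu<\nu$.

**Step 1: A family of matrices.** Take a Euclidean space with orthonormal basis

$$x,\ y,\ v_0,\dots,v_{\nu-1},\ f_0,\dots,f_{\nu-1}.$$

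For $c=(c_0,\dots,c_{\nu-1})$, set $c_\nu=0$. Let $A(c)$ be the symmetric matrix with entries

$$y^\top Av_i=c_i,\qquad x^\top Av_i=-c_{i+1},\qquad f_i^\top Af_i=c_i\qquad(0\le i<\nu),$$

and with all other entries zero.

Among symmetric matrices, this family is cut out by finitely many equations of the form $\ell^\top A\ell'=0$. The pairs $(\ell,\ell')$ are:

- a pair of basis vectors, for each entry that vanishes identically;
- $(y+f_i,\ v_i-f_i)$, for $0\le i<\nu$;
- $(x+f_{i+1},\ v_i+f_{i+1})$, for $0\le i<\nu-1$.

**Step 2: Realization by a network.** For each equation create two products, labeled $\ell$ and $\ell'$. Add one more product, labeled so that all labels sum to zero. Let $L$ be the matrix whose rows are the labels. It has full column rank, since every basis vector is a label, and $L^\top\mathbf 1=0$. Let $G$ join all pairs of products except the pairs created by the same equation.

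Since $L^\top$ is onto and annihilates the center of $\mathcal P$, for small $\kappa>0$ there are interior points $\hat p_1,p^\circ$ of $\mathcal P$ with

$$L^\top\hat p_1=\kappa f_\mu,\qquad L^\top(p^\circ-\hat p_1)=\kappa x.$$

Choose the other historical prices so that the differences $\hat p_j-\hat p_1$ form a basis of $\ker L^\top$.

A symmetric matrix annihilates $\ker L^\top$ exactly when it equals $LAL^\top$ for a symmetric $A$. It then lies in $\mathcal S(G)$ exactly when $A$ satisfies the equations of Step 1. Hence

$$\mathcal K=\{LA(c)L^\top:\ c\in\mathbb R^\nu\}.$$

Put $z(p)=L^\top(p-\hat p_1)/\kappa$. For $\Delta=LA(c)L^\top$,

$$\|\Delta\|\asymp|c|,\qquad|\Delta\hat p_1|\asymp|c_\mu|,\qquad|\Delta(p-\bar p)|=|\Delta(p-\hat p_1)|\asymp|A(c)z(p)|.\tag{10}$$

The parameter $(2p^\circ,-\mathrm{Id})$ has optimal price $p^\circ$. Let $\Theta$ be a closed ball around it in $\mathbb R^N\times\mathcal S(G)$. Take the radius small enough that the assumptions of §1.1 hold and $|z(p)-x|\le1/2$ for all $p\in\psi(\Theta)$.

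**Step 3: Upper bound.** Fix $p\in\psi(\Theta)$ and write $z=z(p)$. Then $x^\top z\ge1/2$, and $\tau=y^\top z/x^\top z$ lies in $[-1,1]$.

Suppose $|c|\lesssim1$, and put $\epsilon=|A(c)z|\lesssim1$. The $v_i$-coordinate of $A(c)z$ is $(x^\top z)(\tau c_i-c_{i+1})$. So $|c_{i+1}-\tau c_i|\le2\epsilon$, and by induction $|c_i-\tau^ic_0|\le2i\epsilon$ for $i\le\nu$. Since $c_\nu=0$, we get $|\tau^\nu c_0|\le2\nu\epsilon$. Thus

$$|c_\mu|\le|\tau^\nu c_0|^s|c_0|^{1-s}+2\nu\epsilon\lesssim\epsilon^s.\tag{11}$$

Now take any unit $\Delta\in\mathcal S(G)$ and put $\zeta=J(\Delta)+|\Delta(\bar p-p)|\lesssim1$. Since $m\ge T$, (8) gives

$$I_p(\Delta)\gtrsim T\zeta^2,\qquad\|\Delta-\Delta_{\mathcal K}\|\lesssim\zeta,\qquad|\Delta_{\mathcal K}(p-\hat p_1)|\lesssim\zeta.$$

Applying (10) and (11) to $\Delta_{\mathcal K}$ yields $|\Delta p|\le|\Delta_{\mathcal K}\hat p_1|+O(\zeta)\lesssim\zeta^s$. Therefore

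$$\Lambda(p)\lesssim\sup_{\zeta>0}\min\{\sqrt T\zeta^s,\ \zeta^{2s-2}\}=T^\alpha.$$

Corollary 1 and Theorem 1 give the upper bound throughout $\Theta$.

**Step 4: Lower bound.** Let $\tau=T^{-1/(4\nu-2\mu)}$. Choose a fixed $p'$ with $L^\top p'=\kappa y$, and put $p=p^\circ+\tau p'$, so that $z(p)=x+\tau y$. For large $T$, the parameter $(2p,-\mathrm{Id})$ is interior and has optimal price $p$.

Take $c_i=\tau^i$ for $i<\nu$. Then $A(c)z(p)=\tau^\nu v_{\nu-1}$. Since $\mu<\nu$, (10) shows that $\Delta=LA(c)L^\top$ satisfies, for large $T$,

$$\|\Delta\|\asymp1,\qquad|\Delta p|\asymp\tau^\mu,\qquad I_p(\Delta)\asymp T\tau^{2\nu}.$$

Hence $\Lambda(p)\gtrsim\min\{\sqrt T\tau^\mu,\tau^{2\mu-2\nu}\}=T^\alpha$. Corollary 1 and Theorem 2(a) finish the proof. ∎

## Appendix C. Proof of Proposition 2

**Step 1: Reduction to signed stresses.** Let $X=X(p^*)$. Call a symmetric $\Delta$ a *signed stress* if $\Delta X=0$ and $\Delta_{ij}\ge0$ for all non-adjacent $i\ne j$.

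Suppose zero is the only signed stress. By compactness, $\|\Delta X\|\gtrsim\|\Delta\|$ on the cone of symmetric matrices with these signs. This cone contains the matrix part of every $h\in\Theta-\theta$. For such $h$,

$$Q(h)\gtrsim T\big(|h(p^*)|^2+\|\Delta X\|^2\big)\gtrsim T\|h\|^2.$$

So $\rho(\theta)\lesssim1$, and Theorem 1 gives regret $O(\log^2T)$.

Suppose instead that a nonzero signed stress exists. By the Fubini argument in Appendix B.1, outside a null set there is one with $\Delta p^*\ne0$. Theorem 2(b) then applies to a small positive multiple of $(-\Delta p^*,\Delta)$.

It remains to decide when a nonzero signed stress exists. All $\lambda_i=\hat p_{1,i}-p_i^*$ are positive. So signed stresses correspond to symmetric weights $\omega$ on all pairs that satisfy (5) and are nonnegative off $G$. After discarding a null set, no three $q_i$ are collinear.

**Step 2: Part (b).** For any affine dependence $\xi$ of the points $q_i$, the weights $\pm\xi_i\xi_j$ satisfy (5). This is Lemma 2.5 of Rote, Santos and Streinu (2003), and it follows by direct substitution.

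If two edges cross, their endpoints have a dependence that is positive on one edge and negative on the other. Then $-\xi_i\xi_j$ is negative only on those two edges.

If a vertex is not pointed, it lies inside a triangle formed by three of its neighbors. These four points have a dependence that is negative at the vertex and positive at the neighbors. Then $\xi_i\xi_j$ is negative only on three edges of $G$.

In both cases there is a nonzero signed stress.

**Step 3: Part (a).** We use the Maxwell lifting argument of Connelly, Demaine and Rote (2003). Suppose $\omega\ne0$ satisfies (5) and is nonnegative off $G$.

The segments $q_iq_j$, over all pairs, cut the plane into cells. Define $F$ to be zero on the unbounded cell. On crossing $q_iq_j$, add $\omega_{ij}|q_i-q_j|$ times the signed distance to its line, taken positive on the side entered. These affine increments cancel around each crossing point, and by (5) they cancel around each $q_i$.

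So $F$ is well defined, continuous, piecewise affine and compactly supported. It is not constant, and it is convex across every segment that is not an edge of $G$. Let $Z$ be the set where $F$ attains its maximum. Its boundary $\partial Z$ is nonempty.

Fix $o\in Z$. Near $o$, the function $F-F(o)$ agrees with a function $F_o\le0$ that is positively homogeneous about $o$. Call an open half-plane $H$ with $o\in\partial H$ *free* if it contains no direction in which an edge of $G$ leaves $o$.

Along each line in a free $H$ parallel to $\partial H$, the function $F_o$ is convex and bounded above, hence constant. So on $H$ it is a multiple of the distance to $\partial H$, and it vanishes on $\partial H$. This has two consequences.

- If $o$ lies on no edge of $G$, every half-plane is free. Then $F_o\equiv0$, so $o\notin\partial Z$.
- If $o\in\partial Z$ is an interior point of an edge, both sides of that edge are free, because there are no crossings. Nearby points of the edge then lie in $\partial Z$. Since $\partial Z$ is closed, the whole edge does.

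Thus $\partial Z$ is a nonempty subgraph of the drawn forest. It has a vertex $o$ of degree at most one in $\partial Z$. A small disc around $o$ remains connected after removing $\partial Z$, so the remainder lies entirely inside $Z$ or entirely outside it.

By pointedness, an open interval of lines through $o$ bound free half-planes. Hence $F_o$ vanishes on an open sector, and the whole disc lies in $Z$. This contradicts $o\in\partial Z$, so zero is the only signed stress. ∎
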